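# The Limits of Tuning-Free Optimization Under Changing Gradient Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth stochastic convex optimization from $T$ delayed gradients, and determine what can be guaranteed when the noise level is unknown. For every delay sequence we give an explicit one-parameter family of rates, obtained by training up to some round and validating afterwards. In high dimension, every algorithm is dominated by one member of this family, up to a constant. A single algorithm, given neither the delays, the smoothness nor the noise level, attains any chosen member up to a factor $O(\log^3T)$. It follows that tuning-free methods cannot match tuned ones under changing delays. The worst-case ratio between their errors is $\Theta(T^{1/3})$, and it rises to $\Theta(T^{2/5})$ for constrained problems with arbitrarily large gradients.

## 1 Introduction

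Large models are often trained on shared clusters, where machines join and leave during a run. Asynchronous methods keep the available machines busy, so their gradients arrive with delays that drift over time. Retuning a method after each such change is expensive.

Aviv, Hakimi, Schuster and Levy (2021) therefore asked for methods that need no knowledge of the delays, the smoothness $L$, or the gradient variance $\sigma^2$. On a domain of diameter $D$, their method has error $O(LD^2(1+\mu_\tau)/T+\sigma D/\sqrt T)$, where $\mu_\tau$ is the average delay. Much faster rates have been found since. Attia, Gaash and Koren (2025) obtain, without constraints,

$$O\left(\inf_{q\in(0,1]}\ \frac{LD^2(1+\tau_{(q)})^2}{(qT)^2}+\frac{\sigma D}{\sqrt{qT}}\right),\tag{1}$$

where $\tau_{(q)}$ is the $q$-quantile of the delays. Tyurin (2025) and Maranjyan, Tyurin and Richtárik (2025) give methods with optimal time complexity under arbitrarily varying machine speeds.

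These faster methods use $\sigma$ to set a batch size or a staleness threshold. One would expect this to be removable, since without delays the optimal rate on a bounded domain needs neither $L$ nor $\sigma$ (Kavis et al., 2019; Rodomanov et al., 2024). We show that it is not removable, and we describe everything that can be achieved instead.

**Contributions:**

- We prove a lower bound for every delay sequence and every randomized algorithm. There is a round $a$ such that, at all noise levels simultaneously, the algorithm does no better than training until round $a$ and validating afterwards (Theorem 4).
- We give one tuning-free algorithm that attains this guarantee up to $O(\log^3T)$, for any $a$ chosen after the run (Theorem 5). The two results characterize all tuning-free guarantees on all delay sequences.
- We find the worst-case price of adaptivity with no logarithmic gap. It is $\Theta(T^{1/3})$, even if $L$ and the delays are known (Theorem 8). In particular, no tuning-free method attains (1) on a ball. Without a bound on the range of the objective, and with $L$ unknown, the price is $\Theta(T^{2/5})$ (Theorem 11).
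- We locate the obstruction in the choice of the output. If $\sigma$ is disclosed only after the last round, our algorithm matches the tuned rate up to logarithms (Theorem 6).

The lower bound rests on the fact that a method cannot measure the noise at points it has not yet reached. Suppose that a large cluster shrinks to one fast machine. That machine can reach new points, but it draws too few samples to check them. A noiseless problem requires trusting those points, and a noisy one requires rejecting them.

### 1.1 Related Work

Bounded delays were analyzed by Agarwal and Duchi (2011), Arjevani, Shamir and Srebro (2020), and Stich and Karimireddy (2020). Cohen et al. (2021) treat arbitrary delays, and Dahan et al. (2026) treat data-dependent ones.

Lower bounds with known parameters appear in Woodworth et al. (2018), Tyurin and Richtárik (2023), and Tyurin (2025). Our tuned benchmark counts successive fresh mini-batches, as Tyurin's bound does. Our subject is the gap between this benchmark and tuning-free methods.

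The price of adaptivity was defined by Carmon and Hinder (2024); see also Attia and Koren (2024) and Khaled and Jin (2024). Their convex impossibility results rely on an unknown distance to the optimum. Here the domain is known, and the price comes from the delays.

We use several existing techniques. Hiding a penalty in a rare sample follows Carmon and Hinder. Our chain function descends from Nesterov (2004), with a randomly revealed link as in Arjevani et al. (2023) and Woodworth et al. (2021). Our learners use the asynchronous mini-batching of Tyurin and Richtárik and of Attia et al. Grid search followed by validation on function values is studied by Attia and Koren and by Lawrence et al. (2025). We validate with gradients at random points of a segment, a device used by Cutkosky, Mehta and Orabona (2023), and select in the manner of Goldenshluger and Lepski (2011).

Section 2 sets up the problem, Section 3 gives the characterization, and Section 4 computes the price of adaptivity. Full proofs are in the appendices.

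## 2 Problem Formulation

We minimize $f$ over a known compact convex set $\mathcal X\subset\mathbb R^d$ of diameter $D$, using an oracle $g(x;z)$ with a random sample $z$. Let $f^*=\min_{\mathcal X}f$. The class $\mathcal P(L,\sigma)$ consists of the instances satisfying the following for all $x\in\mathcal X$.

1. Smoothness: $f$ is convex and $\nabla f$ is $L$-Lipschitz.
2. Bounded variance: $\mathbb E\,g(x;z)=\nabla f(x)$ and $\mathbb E\|g(x;z)-\nabla f(x)\|^2\le\sigma^2$.
3. Bounded range: $f(x)-f^*\le LD^2$.

Assumption 3 is automatic when $\nabla f$ vanishes somewhere in $\mathcal X$. If $\|\nabla f\|\le G$, it holds after replacing $L$ by $\max\{L,G/D\}$. We drop it in Section 4.2.

There are $T\ge2$ rounds and $T$ jobs. Job $t$ is dispatched at the start of round $s_t=t-\tau_t\ge1$, with a query $x_t\in\mathcal X$ chosen by the server. At the end of round $t$ it returns $g_t=g(x_t;z_t)$, where the $z_t$ are i.i.d. The delay sequence $\tau$ is arbitrary and fixed in advance.

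The server recognizes a job when it returns, and may send different points to jobs dispatched in the same round. After round $T$ it outputs $\hat x\in\mathcal X$. For an algorithm $\mathcal A$, let

$$\mathrm{Err}_{\mathcal A}(L,\sigma)=\sup_{\mathcal P(L,\sigma)}\mathbb E[f(\hat x)-f^*].$$

Our algorithms learn a delay only when the job returns. Our lower bounds also cover algorithms that know $\tau$ beforehand.

**Preliminaries.**

**Definition 1.** The *weight* of an interval of rounds $(a,b]$ is $w(a,b)=\#\{t:a<s_t\le t\le b\}$. For a *cut* $a\in\{0,\dots,T\}$ and an integer $B\ge1$, the *depth* $K_a(B)$ is the largest number of disjoint intervals in $(0,a]$ of weight at least $B$. The *tail* is $n_a=1+w(a,T)$.

Thus $K_a(B)$ counts the successive fresh batches of size $B$ available by round $a$, and $n_a-1$ counts the jobs dispatched later.

**Definition 2.** The *training rate* and the *validated rate* of a cut $a$ are

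$$\rho_a(L,\sigma)=\min\left\{LD^2,\ \min_{B:\,K_a(B)\ge1}\left[\frac{LD^2}{K_a(B)^2}+\frac{\sigma D}{\sqrt{B\,K_a(B)}}\right]\right\},$$

$$R_a(L,\sigma)=\min\left\{LD^2,\ \rho_a(L,\sigma)+\frac{\sigma D}{\sqrt{n_a}}\right\}.$$

Since $K_a(B)\le K_T(B)\le K_T(1)\le T$ and $BK_T(B)\le T$,

$$\rho_a\ \ge\ \rho_T\ \ge\ \min\left\{LD^2,\ \frac{LD^2}{K_T(1)^2}+\frac{\sigma D}{\sqrt T}\right\}\ \ge\ \frac{LD^2}{T^2}.\tag{2}$$

When all parameters are known, the minimax error on a high-dimensional ball is $\Theta(\rho_T)$. This follows from Lemma 12(i), and from Lemma 14 with $p=1$. We therefore use $\rho_T$ as the benchmark.

We use one optimization result as a black box.

**Lemma 3** (Rodomanov et al., 2024, Theorem 5.1, smooth case). *There is an undelayed method $\mathcal U$ that is given only $\mathcal X$ and $D$ and makes two oracle calls per iteration. Under Assumptions 1 and 2, its iterates satisfy $\mathbb Ef(u_k)-f^*\le C(LD^2/k^2+\sigma D/\sqrt k)$ for all $k\ge1$.*

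**Notations.** The letters $c,C$ denote positive universal constants, which may change between occurrences. We put $\ell=1+\lfloor\log_2T\rfloor$ and fix a point $x_0\in\mathcal X$.

## 3 All Tuning-Free Guarantees for a Delay Sequence

Moving the cut later improves $\rho_a$ and worsens $\sigma D/\sqrt{n_a}$. This section shows that choosing the cut is essentially the only freedom a tuning-free method has.

### 3.1 A Lower Bound for Every Algorithm

**Theorem 4.** *Let $\mathcal X$ be a Euclidean ball of dimension $d\ge CT^6$. For every delay sequence, every $L>0$ and every randomized algorithm $\mathcal A$, there is a cut $a$ such that*

$$\mathrm{Err}_{\mathcal A}(L,\sigma)\ \ge\ c\,R_a(L,\sigma)\qquad\text{for all }\sigma\ge0.$$

The algorithm may depend on $L$ and $\tau$. The force of the theorem is that a single cut serves all values of $\sigma$.

*Proof Sketch.* Suppose that $\mathcal A$ beats $\rho_a$ at some noise level. On a suitable chain function, it must then move along coordinates that it discovers only after round $a$. We add a convex penalty on those coordinates and place it in a rare sample. Early queries lie where the penalty vanishes, and late queries are too few to see the sample. The algorithm thus returns the same point on the penalized instance, and incurs the validation term. Taking the last cut whose validation term $\mathcal A$ pays at every noise level gives the theorem. See Appendix A. ∎

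### 3.2 A Matching Tuning-Free Algorithm

A *learner with batch size $B$* is a copy of $\mathcal U$. A job assigned to it queries the point of its pending oracle call. The answer is accepted if that same call is still pending when the job returns. Once $B$ answers are accepted, their mean is passed to $\mathcal U$.

The iterates $u_1,u_2,u_4,\dots$ of a learner are its *checkpoints*. We run $\ell$ learners, so the checkpoints can be indexed by a fixed set of $\ell^2$ labels. Checkpoint $y_\lambda$ is *born* at the end of round $b_\lambda$, if at all.

For a sufficiently large universal constant $C_0$, put $\kappa(b)=C_0\ell^3/\sqrt{n_b}$. A label is *reliable* if it is born and $\kappa(b_\lambda)\le1/4$. We also use the probability density

$$\nu(u)=\frac1{\Lambda\min\{u,1-u\}}\quad\text{on }\left[\tfrac1{4T^2},\,1-\tfrac1{4T^2}\right],\qquad\Lambda=2\ln(2T^2).$$

> **Algorithm 1: Train and Validate**
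>
> **Input:** $\mathcal X$ and $T$. Start learners with batch sizes $1,2,\dots,2^{\ell-1}$.
>
> **At each dispatch,** independently draw the job's role: each learner with probability $1/(2\ell)$, and validation with probability $1/2$. A validation job draws a uniform ordered pair of labels $(\lambda,\lambda')$ and $U\sim\nu$. It queries $y_{\lambda'}+U(y_\lambda-y_{\lambda'})$ if both are born, and $x_0$ otherwise.
>
> **After round $T$,** for each pair of reliable labels, take the validation jobs with $s_t>\max\{b_\lambda,b_{\lambda'}\}$ and form
> $$X_t=\ell^4\,\mathbf 1\{\text{job }t\text{ drew }(\lambda,\lambda')\}\,\langle g_t,y_\lambda-y_{\lambda'}\rangle/\nu(U_t).$$
> Let $\Delta(\lambda,\lambda')$ be their median of means over $J=\lceil8\ln(\ell^4T^2)\rceil$ equal groups, or $0$ if there are fewer than $J$ jobs.
>
> **Select$(\mathcal C,\theta)$** returns the $y_\lambda$ with $\lambda\in\mathcal C$ that minimizes
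> $$S(\lambda)=\theta_\lambda+\max_{\lambda'\in\mathcal C}\big(\Delta(\lambda,\lambda')-\theta_{\lambda'}\big).$$
>
> **Output for a cut $a$:** if $\kappa(a)\le1/4$, return Select$(\{\lambda:b_\lambda\le a\},0)$. Otherwise return the last checkpoint born by round $a$ of the learner with batch size $1$.
>
> Whenever there is no checkpoint to return, return $x_0$.

**Theorem 5.** *For every domain $\mathcal X$, delay sequence and cut $a$, the output of Algorithm 1 for that cut satisfies*

$$\mathrm{Err}(L,\sigma)\le C\ell^3R_a(L,\sigma)\qquad\text{for all }L>0,\ \sigma\ge0.$$

*The cut may be chosen after the run, as any function of the observed delays.*

*Proof Sketch.* Some learner has nearly the best batch size, so some checkpoint born by round $a$ has error $O(\ell^2\rho_a)$. It remains to recognize a good checkpoint from gradients alone. If both ends of a segment have excess loss at most $e$, convexity bounds the slope at position $u$ by $e/\min\{u,1-u\}$. The density $\nu$ cancels this singularity. The comparison error is then proportional to $e+\sigma D$, rather than to $LD^2+\sigma D$, which preserves the accelerated rate. See Appendix B. ∎

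The same run contains a nearly optimal point for every noise level. Knowledge of $\sigma$ is needed only to identify it.

**Theorem 6.** *Suppose that $\sigma$ is disclosed after round $T$. Apply Select to all reliable labels, with $\theta_\lambda=\kappa(b_\lambda)\sigma D$. Then $\mathrm{Err}(L,\sigma)\le C\ell^{12}\rho_T(L,\sigma)$ for every $L$ and every delay sequence. The factor improves to $C\ell^3$ when $\rho_T\le cLD^2/\ell^{12}$.*

## 4 The Price of Adaptivity

### 4.1 Objectives with Bounded Range

Define the price of an algorithm on a delay sequence, and the price of the sequence itself, by

$$\Pi_{\mathcal A}(\tau)=\sup_{L,\sigma}\frac{\mathrm{Err}_{\mathcal A}(L,\sigma)}{\rho_T(L,\sigma)},\qquad\Pi(\tau)=\min_a\,\sup_\sigma\frac{R_a(L,\sigma)}{\rho_T(L,\sigma)}.$$

The ratio $R_a/\rho_T$ depends on $L,D,\sigma$ only through $\sigma/(LD)$. Hence $\Pi(\tau)$ and its minimizing cut depend on the delays alone, and Theorems 4 and 5 give the following.

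**Corollary 7.** *On the ball of Theorem 4, every algorithm has $\Pi_{\mathcal A}(\tau)\ge c\,\Pi(\tau)$ for every $\tau$, even if the supremum is restricted to one known value of $L$. Algorithm 1 with the minimizing cut has $\Pi_{\mathcal A}(\tau)\le C\ell^3\,\Pi(\tau)$ for every $\tau$.*

**Theorem 8.** *For every $T$ there is a delay sequence with $\Pi(\tau)\ge cT^{1/3}$. Conversely, an algorithm given only $\mathcal X$ and $T$ has $\Pi_{\mathcal A}(\tau)\le CT^{1/3}$ for every delay sequence.*

*Proof Sketch.* Take $L=D=1$. Let about $T^{5/6}$ machines work in turn, and let a single machine perform the last $T^{1/3}$ jobs. The first phase has depth about $T^{1/6}$. The rates are as follows, up to constants.

| | $\sigma=0$ | $\sigma=T^{1/6}$ |
|---|---|---|
| Tuned | $T^{-2/3}$ | $T^{-1/3}$ |
| Cut in the first phase | at least $T^{-1/3}$ | at least $T^{-1/3}$ |
| Cut in the second phase | at least $T^{-2/3}$ | $1$ |

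Each cut loses a factor $T^{1/3}$ in one column. The upper bound needs only two learners. See Appendix C. ∎

On this sequence, the expression (1) has the order of the first row: take $q\approx T^{-2/3}$ and $q=1$ respectively. So, on a ball, no method that is ignorant of $\sigma$ comes within a factor $o(T^{1/3})$ of (1).

**Remark 9.** The $\Omega(T^{1/3})$ price holds for objectives $f=\mathbb Ef(\cdot;z)$ with just two convex sample losses. If every sample loss must also be $L$-smooth, the price relative to $\rho_T$ is still $\Omega(T^{1/4})$.

The characterization also identifies what can be achieved cheaply.

**Proposition 10.** *(i) If at least $Q\ge1$ jobs have delay at most an integer $\bar\tau$, then some cut satisfies $R_a\le C\big(LD^2(1+\bar\tau)^2/Q^2+\sigma D/\sqrt Q\big)$ for all $L,\sigma$.*

*(ii) If $\tau_1\le\dots\le\tau_T\le T/4$, then $\Pi(\tau)\le11$.*

By (i), any one quantile in (1) is attainable without tuning, up to logarithms. The median gives an accelerated version of the guarantee of Aviv et al. Only the choice of the best quantile requires $\sigma$. By (ii), growing delays cost only logarithmic factors, whereas the delays in Theorem 8 drop to zero.

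### 4.2 Objectives with Large Gradients

Under constraints, the gradient at the optimum may be far larger than $LD$. Without Assumption 3, the tuned minimax error is $\Theta(\tilde\rho)$, where $\tilde\rho=\rho_T+\sigma D/\sqrt T$. Let $\tilde\Pi_{\mathcal A}(\tau)$ be the price for this larger class, relative to $\tilde\rho$.

**Theorem 11.** *On the ball of Theorem 4, there is a delay sequence on which every algorithm has $\tilde\Pi_{\mathcal A}(\tau)\ge cT^{2/5}$. On every domain, an algorithm given only $\mathcal X$ and $T$ has $\tilde\Pi_{\mathcal A}(\tau)\le CT^{2/5}$ for every delay sequence.*

The price rises because noise can now imitate curvature that the objective does not have. The proof is in Appendix D.

## 5 Discussion

Of the three unknowns considered by Aviv et al., the delays and the smoothness cost at most logarithmic factors for objectives of bounded range. The noise level costs a polynomial factor, which Corollary 7 determines for each delay sequence.

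The worst-case prices are tight up to constants, while the bounds for individual sequences leave a logarithmic gap. Our lower bounds use high dimension and noise that varies with the query point, as the standard variance assumption permits. They do not apply to additive noise with a fixed distribution. Without Assumption 3, we have determined only the worst-case price.

## Appendix A. Proof of Theorem 4

Rescale so that $L=1$ and $\mathcal X$ is the unit ball. We evaluate $\rho_a$ and $R_a$ at $L=D=1$, which changes them by a factor of at most $4$. Write $\mathrm{Err}(\sigma)$ for the error of the given algorithm. It is nondecreasing in $\sigma$, since the classes are nested.

**Lemma 12.** *There is a universal $c_1>0$ with the following properties.*

*(i) $\mathrm{Err}(\sigma)\ge c_1\rho_T(\sigma)$ for all $\sigma$.*

*(ii) If $a<T$ and $\sigma_1\le\sigma_2$, then*

$$\mathrm{Err}(\sigma_1)\ge c_1\rho_a(\sigma_1)\qquad\text{or}\qquad\mathrm{Err}(\sigma_2)\ge c_1\min\{1,\sigma_2/\sqrt{n_{a+1}}\}.$$

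*Proof of Theorem 4.* Call a cut $a$ *paid* if $\mathrm{Err}(\sigma)\ge c_1\min\{1,\sigma/\sqrt{n_a}\}$ for all $\sigma$. Since $n_0=T+1$, part (i) and (2) show that $0$ is paid. Let $a$ be the largest paid cut. It suffices to prove $\mathrm{Err}\ge c_1\rho_a$, because the two bounds together give $\mathrm{Err}\ge c_1R_a/2$.

If $a=T$, this is (i). Otherwise $a+1$ is not paid, so some $\sigma_*>0$ satisfies

$$\mathrm{Err}(\sigma_*)<c_1\min\{1,\sigma_*/\sqrt{n_{a+1}}\}.$$

Part (ii) with $\sigma_2=\sigma_*$ gives $\mathrm{Err}(\sigma)\ge c_1\rho_a(\sigma)$ for all $\sigma\le\sigma_*$. In particular, $\rho_a(\sigma_*)<\sigma_*/\sqrt{n_{a+1}}$.

For $\sigma>\sigma_*$, Definition 2 gives $\rho_a(\sigma)\le(\sigma/\sigma_*)\rho_a(\sigma_*)$. Hence $\rho_a(\sigma)\le\min\{1,\sigma/\sqrt{n_{a+1}}\}$. Apply (ii) with $\sigma_1=\sigma_2=\sigma$. Both alternatives now imply $\mathrm{Err}(\sigma)\ge c_1\rho_a(\sigma)$. ∎

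### A.1 The Hard Instances

Fix a cut $a$, a noise level $\sigma_1$, and $\epsilon$ with $T^{-2}\le\epsilon\le\rho_a(\sigma_1)$. Let $m$ be the smallest even integer that is at least $100/\sqrt\epsilon$. Then $100\le m\le102/\sqrt\epsilon\le102T$. Put

$$r=m^{-1/2},\qquad\gamma=\frac r{4m},\qquad\delta=\frac\gamma2.$$

Take $m$ disjoint blocks of $d_0=\lfloor d/m\rfloor$ coordinates. Independently for each $i$, choose a uniform coordinate $\pi_i$ in block $i$. Let $v_i(x)$ be coordinate $\pi_i$ of $x$, and set $v_0\equiv r$.

Let $\psi(u)$ equal $0$ for $u\le0$, equal $u^2/2$ on $[0,\gamma]$, and equal $\gamma u-\gamma^2/2$ for $u\ge\gamma$. For $0\le\beta\le1/4$, define

$$\psi_i=\psi(v_{i-1}-v_i-\gamma),\qquad F=\frac18\sum_{i=1}^m\psi_i,\qquad h=\frac\beta2\sum_{i>m/2}(v_i-\delta)_+^2.$$

**Membership in the class.** Both functions are convex. The difference operator has norm at most $2$, so $F$ is $\frac12$-smooth. The function $h$ is $\beta$-smooth, and $\|\nabla h\|\le\beta$ on $\mathcal X$.

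Clipping every $v_i$ to $[0,r]$ and zeroing the other coordinates increases neither $F$ nor $h$, and gives a point of $\mathcal X$. So $F$ and $F+h$ have unconstrained minimizers in $\mathcal X$, and both satisfy Assumptions 1 and 3.

**Function values.** We have $\min F=0$, attained when all $v_i=r$. Also $\min(F+h)\le F(0)\le\gamma r/8=1/(32m^2)$.

Suppose that $v_j(x)\le r/2$ for some $j$. Summing the inequality $\psi(u)\ge\gamma u-\gamma^2/2$ over the first $j$ links gives $\sum_{i\le j}\psi_i\ge\gamma r/2-3m\gamma^2/2=m\gamma^2/2$. If instead all $v_i(x)>r/2$, then $h(x)\ge\frac\beta2\cdot\frac m2\cdot(r/4)^2$. Therefore

$$\min_iv_i(x)\le\frac r2\ \Rightarrow\ F(x)\ge\frac1{256m^2},\qquad\quad\min_iv_i(x)>\frac r2\ \Rightarrow\ h(x)\ge\frac\beta{64}.\tag{3}$$

**The oracle for $F$.** Let $B=1+\lfloor\sigma_1^2/\gamma^2\rfloor$ and $\zeta\sim\mathrm{Bernoulli}(1/B)$. Put $j(x)=1+\max\{i\ge0:|v_i(x)|>\delta\}$ and $\psi_{m+1}=0$. Define

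$$g(x;\zeta)=\frac18\Big(\sum_{1\le i<j(x)}\nabla\psi_i(x)+B\zeta\,\nabla\psi_{j(x)}(x)\Big).\tag{4}$$

For $j(x)<i\le m$ we have $v_{i-1}-v_i\le2\delta=\gamma$, so $\nabla\psi_i(x)=0$. The oracle is thus unbiased. Since $\|\nabla\psi_i\|^2\le2\gamma^2$, its variance is at most $(B-1)\gamma^2/32\le\sigma_1^2/32$.

### A.2 Bounding the Progress

**Lemma 13.** *With probability at least $4/5$, the run on $(F,g)$ satisfies $|v_i(x_t)|\le\delta$ for all $i>m/2$ and all jobs with $s_t\le a+1$. If $a=T$, this event may be taken to include the same bounds for $\hat x$.*

*Proof.* Define $P_0=0$ and $P_t=\max\{P_{t-1},P_{s_t-1}+\zeta_t\}$. These variables depend only on the delays and the $\zeta_t$. Let $E$ be the event that $|v_i(x_t)|\le\delta$ whenever $i>P_{s_t-1}$, and $|v_i(\hat x)|\le\delta$ whenever $i>P_T$.

**The event $E$ is likely.** Consider an auxiliary run that answers job $t$ by (4), with $j(x_t)$ replaced by

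$$j_t=1+\max\{i\le\min(P_{s_t-1},m):|v_i(x_t)|>\delta\}.$$

Condition on all the $\zeta_t$ and on the algorithm's random seed. Given $x_t$, the auxiliary answer involves only those $\pi_i$ with $i\le P_{s_t-1}+\zeta_t$. By induction, the first $t$ answers depend only on those $\pi_i$ with $i\le P_t$. So $x_t$ is independent of $\pi_i$ for $i>P_{s_t-1}$, and $\hat x$ is independent of $\pi_i$ for $i>P_T$.

A point of the unit ball has at most $\delta^{-2}=64m^3$ coordinates of magnitude above $\delta$. Hence $E$ fails in the auxiliary run with probability at most $64(T+1)m^4/d_0$. This is at most $1/10$ when $d\ge CT^6$. When $E$ holds in the auxiliary run, $j_t=j(x_t)$ for all $t$, so that run coincides with the true one. Thus $\Pr(E)\ge9/10$.

**The variable $P_a$ is small.** By its recursion, $P_a$ is the largest number of jobs $t\le a$ with $\zeta_t=1$ whose intervals $[s_t,t]$ are pairwise disjoint.

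Let $K=K_a(B)$. Partition $(0,a]$ greedily, closing a piece as soon as its weight reaches $B$. At most $K$ pieces are closed, and there is at most one remaining piece. Every piece has weight at most $B$, because one job returns per round.

Among jobs with disjoint intervals, at most one crosses each boundary. At most $(K+1)B$ jobs lie inside pieces, and each has $\zeta_t=1$ with probability $1/B$. Therefore $\mathbb EP_a\le2K+1$.

If $K\ge m/80$, then $\sigma_1/\sqrt B\le\gamma$ would give

$$\rho_a(\sigma_1)\le\frac{6400}{m^2}+\gamma\sqrt{\frac{80}m}\le\frac{6403}{m^2}<\epsilon,$$

which is a contradiction. Hence $\mathbb EP_a\le m/40+1\le m/20$, and $\Pr(P_a>m/2)\le1/10$. The conclusion holds on $E\cap\{P_a\le m/2\}$. ∎

### A.3 Proof of Lemma 12

Any lower bound on the error averaged over $\pi$ is also a lower bound on $\mathrm{Err}$.

**Part (i).** Take $a=T$, $\sigma_1=\sigma$ and $\epsilon=\rho_T(\sigma)$, which is allowed by (2). By Lemma 13 and (3), $F(\hat x)\ge1/(256m^2)\ge c\epsilon$ with probability at least $4/5$.

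**Part (ii).** Put $n=n_{a+1}$ and $\eta=\min\{1,\sigma_2/\sqrt n\}$. If $\eta<T^{-2}$, the second alternative follows from (i) and (2). Otherwise take $\epsilon=\min\{\rho_a(\sigma_1),\eta\}$ and $\beta=\eta/4$. Give $F+h$ the oracle

$$g'(x;\zeta,\zeta')=g(x;\zeta)+10n\,\zeta'\,\nabla h(x),\qquad\zeta'\sim\mathrm{Bernoulli}\big(\tfrac1{10n}\big),$$

with $\zeta'$ independent of $\zeta$. This oracle is unbiased, and its variance is at most $\sigma_1^2/32+10n\beta^2\le\sigma_2^2$.

Run the algorithm on $(F,g)$ and on $(F+h,g')$ with the same $\pi$, the same $\zeta_t$ and the same seed. On the event of Lemma 13, every job of the first run with $s_t\le a+1$ has $\nabla h(x_t)=0$. There are $n-1$ other jobs, and with probability at least $9/10$ all of them have $\zeta'_t=0$. By induction over the rounds, the two runs coincide with probability at least $7/10$.

By (3), their common output satisfies at least one of

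$$F(\hat x)-\min F\ge\frac1{256m^2},\qquad(F+h)(\hat x)-\min(F+h)\ge\frac\eta{256}-\frac1{32m^2}\ge\frac\eta{512}.$$

One of these events has probability at least $7/20$. So $\mathrm{Err}(\sigma_1)\ge c\epsilon$ or $\mathrm{Err}(\sigma_2)\ge c\eta$. If $\epsilon=\rho_a(\sigma_1)$, this is the claim. If $\epsilon=\eta$, monotonicity of $\mathrm{Err}$ gives the second alternative in both cases. ∎

## Appendix B. Proofs of Theorems 5 and 6

### B.1 A Single Learner

For the learner with batch size $B$, let $e_B(a)$ be the excess loss of its last checkpoint born by round $a$. Set $e_B(a)=LD^2$ if there is none.

**Lemma 14.** *Suppose that each job is assigned to the learner independently with probability $p$, and that $K_a(B)\ge K\ge1$ for an integer $K$. Then*

$$\mathbb E\,e_B(a)\le C\left(\frac{LD^2}{(pK)^2}+\frac{\sigma D}{\sqrt{B\max\{1,pK\}}}\right).$$

*Proof.* If $pK<12$, this follows from Assumption 3. Otherwise fix $K$ disjoint intervals in $(0,a]$, and for each fix $B$ jobs that are dispatched and returned inside it. Let $Y_i\in[0,1]$ be the fraction of the jobs fixed for interval $i$ that go to the learner. The $Y_i$ are independent with mean $p$. By Chernoff's bound, $\sum_iY_i\ge pK/2$ except with probability $e^{-pK/8}$.

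Let $Z$ be the number of batches completed by round $a$. At most $Z$ of the intervals contain a completion. In each of the others, all $BY_i$ jobs are accepted. Fewer than $(Z+1)B$ jobs are accepted by round $a$, so $\sum_iY_i\le2Z+1$.

On the Chernoff event, the number of completed iterations is therefore

$$\lfloor Z/2\rfloor\ge(pK/2-3)/4\ge pK/16.$$

So a checkpoint exists, and the last one has index at least $pK/32$.

Conditionally on the roles, the composition of every batch is deterministic. The learner is then a run of $\mathcal U$ with an oracle of variance at most $\sigma^2/B$, and Lemma 3 applies. The exceptional event contributes at most $LD^2e^{-pK/8}\le CLD^2/(pK)^2$. ∎

### B.2 Validation

Write $e_\lambda=f(y_\lambda)-f^*$.

**Lemma 15.** *With probability at least $1-3/T^2$, all reliable labels $\lambda,\lambda'$ satisfy*

$$|\Delta(\lambda,\lambda')-(e_\lambda-e_{\lambda'})|\le\frac{e_\lambda+e_{\lambda'}}4+\big(\kappa(b_\lambda)+\kappa(b_{\lambda'})\big)\sigma D+\frac{LD^2}{T^2}.$$

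*Proof.* For fixed $b$, the number $V_b$ of validation jobs with $s_t>b$ is $\mathrm{Binomial}(n_b-1,1/2)$. If $\kappa(b)\le1/4$, then $n_b\ge16C_0^2\ell^6$. For large $C_0$, Chernoff's bound gives $V_b\ge n_b/4\ge J$ except with probability $T^{-3}$. So this holds for all such $b$ except with probability $2/T^2$.

Condition on roles for which it holds, and on the samples of all learner jobs. This fixes the checkpoints and their birth times. The draws of the validation jobs remain i.i.d.

Fix two reliable labels. Put $b=\max\{b_\lambda,b_{\lambda'}\}$, $e=\max\{e_\lambda,e_{\lambda'}\}$, and

$$\phi(u)=f\big(y_{\lambda'}+u(y_\lambda-y_{\lambda'})\big)-f^*.$$

**Bounding the bias.** The $X_t$ are i.i.d. with mean $\phi(1-\frac1{4T^2})-\phi(\frac1{4T^2})$. The derivative $\phi'$ is $LD^2$-Lipschitz and $|\phi(1)-\phi(0)|\le LD^2$, so $|\phi'|\le2LD^2$. The mean is thus within $LD^2/T^2$ of $e_\lambda-e_{\lambda'}$.

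**Bounding the variance.** The function $\phi$ is convex with values in $[0,e]$. Hence $|\phi'(u)|\min\{u,1-u\}\le e$ and $\int_0^1|\phi'|\le2e$. It follows that

$$\mathbb EX_t^2\le\ell^4\Lambda\int_0^1\big(\phi'(u)^2+\sigma^2D^2\big)\min\{u,1-u\}\,du\le\ell^4\Lambda\Big(2e^2+\frac{\sigma^2D^2}4\Big).$$

**Final bound.** Each group contains $\lfloor V_b/J\rfloor\ge V_b/(2J)$ variables. By Chebyshev's inequality, a group mean is within $2\sqrt{2J\,\mathbb EX_t^2/V_b}$ of $\mathbb EX_t$ with probability at least $3/4$. By Hoeffding's inequality, the median is within the same distance except with probability $e^{-J/8}\le\ell^{-4}T^{-2}$.

Since $\Lambda,J\le C\ell$, this distance is at most $C\ell^3(e+\sigma D)/\sqrt{n_b}$, where $C$ does not depend on $C_0$. For $C_0\ge C$ it is at most $\kappa(b)(e+\sigma D)$. Finally, $\kappa(b)=\max\{\kappa(b_\lambda),\kappa(b_{\lambda'})\}\le1/4$. A union bound over at most $\ell^4$ pairs completes the proof. ∎

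### B.3 Selection

Suppose that $\theta\ge0$, $\omega\ge0$, and that all $\lambda,\lambda'\in\mathcal C$ satisfy

$$|\Delta(\lambda,\lambda')-(e_\lambda-e_{\lambda'})|\le\tfrac14(e_\lambda+e_{\lambda'})+\theta_\lambda+\theta_{\lambda'}+\omega.$$

Let $\hat\lambda$ be the selected label. For every $\lambda\in\mathcal C$,

$$\tfrac34e_{\hat\lambda}-\tfrac54e_\lambda-2\theta_\lambda-\omega\ \le\ S(\hat\lambda)\ \le\ S(\lambda)\ \le\ \tfrac54e_\lambda+2\theta_\lambda+\omega,$$

where the first inequality takes $\lambda'=\lambda$ in the definition of $S(\hat\lambda)$. Rearranging gives

$$e_{\hat\lambda}\le4e_\lambda+6\theta_\lambda+3\omega.\tag{5}$$

*Proof of Theorem 5.* The error never exceeds $LD^2$, so assume $R_a<LD^2$. Let $B$ attain $\rho_a$, and let $B'$ be the power of two with $B/2<B'\le B$. Since $K_a(B')\ge K_a(B)$, Lemma 14 with $p=1/(2\ell)$ gives $\mathbb Ee_{B'}(a)\le C\ell^2\rho_a$.

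Suppose that $\kappa(a)\le1/4$. As $\kappa$ is nondecreasing, every label born by round $a$ is reliable. On the event of Lemma 15, (5) applies with $\theta=0$ and $\omega=2\kappa(a)\sigma D+LD^2/T^2$. The output then has excess loss at most $4e_{B'}(a)+3\omega$. This remains true if that learner has no checkpoint, by Assumption 3. The exceptional event contributes at most $3LD^2/T^2$. By (2),

$$\mathbb Ef(\hat x)-f^*\le C\big(\ell^2\rho_a+\kappa(a)\sigma D\big)\le C\ell^3R_a.\tag{6}$$

Suppose that $\kappa(a)>1/4$. Lemma 14 bounds the error by $C(\ell^2LD^2/K_a(1)^2+\sigma D)$. Since $LD^2/K_a(1)^2\le\rho_a$ and $\sigma D\le4\kappa(a)\sigma D$, the bound (6) holds again. ∎

*Proof of Theorem 6.* Put $K_*=32C_0^2\ell^6$. If $\rho_T>LD^2/K_*^2$, the trivial error bound $LD^2$ is at most $C\ell^{12}\rho_T$.

Otherwise $\rho_T$ is attained at some $B$ with $K=K_T(B)\ge K_*$. Take $K$ disjoint intervals of weight at least $B$, and let $a$ be the end of the $\lfloor K/2\rfloor$-th. Then $K_a(B)\ge K/3$ and $n_a\ge BK/2$. Hence

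$$\rho_a\le9\rho_T,\qquad\kappa(a)\le\tfrac14,\qquad\kappa(a)\sigma D\le C\ell^3\rho_T.$$

On the event of Lemma 15, (5) applies to the set of all reliable labels, with $\omega=LD^2/T^2$. Every label born by round $a$ belongs to this set and has $\theta_\lambda\le\kappa(a)\sigma D$. As in (6), the error is at most $C(\ell^2\rho_a+\kappa(a)\sigma D)\le C\ell^3\rho_T$. ∎

## Appendix C. Proofs for Section 4.1

By scaling, we take $L=D=1$ in the rates.

### C.1 Proof of Theorem 8

**A two-phase sequence.** Let $1\le n\le T/2$ and $1\le K\le T/4$ be integers. Put $T_0=T-n$ and $M=\lfloor T_0/(2K)\rfloor\ge T_0/(4K)$. Set $\tau_t=\min\{t-1,M-1\}$ for $t\le T_0$, and $\tau_t=0$ afterwards.

The last $n$ jobs give $K_T(1)\ge n$. Every interval of length $2M$ in the first phase has weight at least $M$, so $K_T(M)\ge K$, and $MK\ge T/8$. In the first phase, every interval $(b,b']$ with $b\ge1$ and positive weight has length at least $M$. So $K_{T_0}(1)\le1+T_0/M\le5K$. Therefore

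$$\rho_T(0)\le\frac1{n^2},\qquad\rho_T(\sigma)\le\frac1{K^2}+\sigma\sqrt{\frac8T},\qquad\rho_a(0)\ge\frac1{25K^2}\quad(a\le T_0).\tag{7}$$

**Lower bound.** Since $\Pi\ge1$, we may assume $T\ge64$. Let $k=\lfloor T^{1/6}\rfloor$ and take $(K,n)=(k,k^2)$. By (7), $\rho_T(0)\le k^{-4}$ and $\rho_T(k)\le4k^{-2}$.

If $a\le T_0$, then $R_a(0)\ge1/(25k^2)$. If $a>T_0$, then $n_a\le k^2$, so $R_a(k)=1$. Thus $\Pi(\tau)\ge k^2/25$.

**Upper bound.** Now let $k=\lceil T^{1/6}\rceil$. Assign each job uniformly at random to one of two learners, with batch sizes $1$ and $k$. Return the last checkpoint of the second learner if $K_T(1)<k^2$ and $K_T(k)\ge k$. Otherwise return the last checkpoint of the first.

We may assume $\rho_T<1$, so (2) gives $\rho_T\ge K_T(1)^{-2}+\sigma/k^3$. We apply Lemma 14 in three cases.

1. If $K_T(1)\ge k^2$, the error is at most $C(K_T(1)^{-2}+\sigma/k)\le Ck^2\rho_T$.
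2. If $K_T(1)<k^2$ and $K_T(k)\ge k$, the error is at most $C(k^{-2}+\sigma/k)\le Ck^2\rho_T$.
3. Otherwise $K_T(k)<k$. Let $B$ attain $\rho_T$. If $B\ge k$, then $\rho_T\ge k^{-2}$, and the trivial error bound $1$ suffices. If $B<k$, use $K_T(1)\ge K_T(B)$ to bound the error by $C\big(K_T(B)^{-2}+\sigma/\sqrt{K_T(B)}\big)\le C\sqrt k\,\rho_T$. ∎

### C.2 Proof of Remark 9

Assume $T\ge256$. Use the proof of Lemma 12(ii) on the two-phase sequence, with $a=T_0$ and $\sigma_1=0$. Then $n_{a+1}=n$ and $B=1$, so $g=\nabla F$. The oracle $g'$ returns the gradient of one of the two convex losses $F$ and $F+10nh$.

For the first claim, take $k=\lfloor T^{1/6}\rfloor$, $(K,n)=(k,k^2)$ and $\sigma_2=k$. We obtain $\mathrm{Err}(0)\ge ck^{-2}$ or $\mathrm{Err}(k)\ge c$. By (7), either alternative gives a ratio of at least $ck^2$.

For the second, take $k=\lfloor T^{1/8}\rfloor$, $(K,n)=(k^3,k^4)$ and $\sigma_2=1/(5k^2)$. Then $\eta=1/(5n)$ and $10n\beta=1/2$, so both sample losses are $1$-smooth. We obtain $\mathrm{Err}(0)\ge ck^{-6}$ or $\mathrm{Err}(\sigma_2)\ge ck^{-4}$. By (7), $\rho_T(0)\le k^{-8}$ and $\rho_T(\sigma_2)\le Ck^{-6}$. The ratio is again at least $ck^2$. ∎

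### C.3 Proof of Proposition 10

**Part (i).** Put $B=1+\bar\tau$. If $Q<8B$, the claim follows from $R_a\le1$. Otherwise mark $Q$ jobs of delay at most $\bar\tau$, and let $a$ be the round in which the $\lfloor Q/2\rfloor$-th of them returns.

For any $b$, at most $\bar\tau$ marked jobs are dispatched by round $b$ and return after it. Cutting after every $2B$ marked returns therefore gives $K_a(B)\ge\lfloor Q/(4B)\rfloor\ge Q/(8B)$. The same fact gives $n_a\ge Q/2-\bar\tau\ge Q/4$. Substituting into Definition 2 proves the claim.

**Part (ii).** Take $a=\lceil T/2\rceil$, so that $n_a\ge1+T-a-\tau_T\ge T/4$. Because the delays are nondecreasing, shifting a subinterval of $(a,T]$ to the left by $a$ cannot reduce its weight. At most one of a family of disjoint intervals crosses the cut, so $K_T(B)\le2K_a(B)+1$.

If $\rho_T<1$, its optimal $B$ has $K_T(B)\ge2$, and hence $K_a(B)\ge K_T(B)/3$. Then $R_a\le9\rho_T+2\sigma/\sqrt T\le11\rho_T$. If $\rho_T=1$, then $R_a\le\rho_T$. ∎

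## Appendix D. Proof of Theorem 11

**Two estimators.** Suppose that all jobs go to one learner with batch size $B$. It completes a batch in every interval of weight at least $B$. If $K=K_T(B)\ge2$, Lemma 3 bounds the error of its last iterate by

$$C\left(\frac{LD^2}{K^2}+\frac{\sigma D}{\sqrt{BK}}\right).\tag{8}$$

Next, for any choice of queries, let $\bar g=\frac1T\sum_tg_t$, and let $\bar x$ minimize $\langle\bar g,x\rangle$ over $\mathcal X$. For a minimizer $x^*$ of $f$, convexity gives $f(\bar x)-f^*\le\langle\nabla f(\bar x)-\bar g,\bar x-x^*\rangle$. Each $\nabla f(x_t)$ is within $LD$ of $\nabla f(\bar x)$, and the noises are martingale differences. Hence

$$\mathbb Ef(\bar x)-f^*\le LD^2+\frac{\sigma D}{\sqrt T}.\tag{9}$$

Neither bound uses Assumption 3.

**The benchmark.** A tuned method attains $O(\tilde\rho)$, by (8) if $\rho_T<LD^2$ and by (9) otherwise. The matching lower bound combines Lemma 12(i) with the classical $\Omega(\sigma D/\sqrt T)$ bound for minimizing a linear function on a ball from $T$ gradients of variance $\sigma^2$ (Nemirovski and Yudin, 1983).

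**Upper bound.** Let $k=\lceil T^{1/5}\rceil\ge2$, and give all jobs to a learner with batch size $1$.

If $K_T(1)\ge k$, return its last iterate. By (8), (2) and $\sqrt T\le k^{5/2}$, the error is at most $C(LD^2/K_T(1)^2+\sigma D/\sqrt k)\le Ck^2\tilde\rho$.

Otherwise return $\bar x$. Now $\rho_T\ge LD^2/k^2$, so (9) is at most $k^2\tilde\rho$.

**Lower bound.** Let $\mathcal X$ be the unit ball, and keep the same $k$. Dispatch the first $T-k$ jobs in round $1$, and let the last $k$ jobs have no delay. Let $v(x)$ be a uniformly chosen coordinate of $x$, and put $h=2(v-\frac14)_+^2$. Then $\|\nabla h\|\le3$ on $\mathcal X$. Consider two instances.

- The objective $-v+h$, with exact gradients. It has $L=4$ and $\sigma=0$, and is minimized at $v=1/2$.
- The objective $-v$, with oracle $-\nabla v+(1-10k\zeta)\nabla h$, where $\zeta\sim\mathrm{Bernoulli}(\frac1{10k})$. It satisfies Assumptions 1 and 2 with $L=k^{-2}$ and $\sigma^2=90k$.

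Since $K_T(1)\ge k$ and $k^5\le32T$, both parameter pairs have $\tilde\rho\le Ck^{-2}$.

The queries of round $1$ are independent of the chosen coordinate. With probability at least $1-16T/d\ge9/10$, all of them have $v\le1/4$, and hence $\nabla h=0$. With probability at least $9/10$, the last $k$ jobs all have $\zeta=0$. So the two runs, coupled with a common seed, coincide with probability at least $4/5$.

If their common output has $v\ge3/4$, its excess loss on the first instance is at least $1/8$. Otherwise its excess loss on the second is at least $1/4$. One of the two classes therefore has error at least $1/20$, and $\tilde\Pi_{\mathcal A}(\tau)\ge ck^2\ge cT^{2/5}$. ∎
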